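# One Neighbor Is Enough: The Exact Support Threshold of Sparse Optimal Transport in Every Dimension above Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Sinkhorn speeds up optimal transport (OT) by discarding all pairs of points that are not close. It converges only if the remaining pairs contain a perfect matching. We determine exactly when this happens for two uniform samples of size $n$ on the sphere $\mathbb S^d$. With high probability, uniformly over all $d\ge3$, a perfect matching appears at the very radius at which the last isolated point gains a neighbor. Equivalently, the $\infty$-Wasserstein distance between the samples *equals* their Hausdorff distance. This gives the sharp constant and a Gumbel limit law for random bottleneck matching, whose order in fixed dimension was found by Shor and Yukich in 1991. The required average degree is $\ln n+O_{\mathbb P}(1)$ in every such dimension. Likewise, unique Sinkhorn scalings exist as soon as every point has two neighbors. For arbitrary data and hash tables, we characterize support up to logarithmic factors by an isoperimetric inequality.

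## 1 Introduction

Computing OT between two sets of $n$ points involves $n^2$ costs. A common remedy is to allow transport only between nearby points. Gasteiger et al. (2021) built sparse Sinkhorn on this idea and aimed it at high-dimensional embeddings. Their guarantees assume that the sparse kernel matrix has *support*, i.e. that its non-zero entries contain a perfect matching. They observed that one hash table usually violates this assumption and that several tables empirically repair it. This leaves a basic question: how many pairs must be kept, and how does the answer depend on the dimension?

Every point needs at least one neighbor. There is no obvious reason for this to suffice, since a region containing $m$ points has an imbalance of about $\sqrt m$ that must leave through its boundary. In the plane it does not suffice, and the average degree must be of order $(\ln n)^{3/2}$ (Leighton & Shor, 1989). In fixed dimension $d\ge3$, degree $C_d\ln n$ is enough for some constant $C_d$ (Shor & Yukich, 1991).

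We show that above dimension two the obvious necessary condition is sufficient. Our main contributions are:

- An **exact support threshold**, valid however $d\ge3$ depends on $n$, together with the exact threshold for unique Sinkhorn scalings.
- The **sharp constant and limit law** of the $\infty$-Wasserstein distance between two uniform samples. To our knowledge, neither was known in any fixed dimension $d\ge3$.
- A **distribution-free criterion** for support under locality-sensitive hashing (LSH).

## 2 Sparse entropy-regularized optimal transport

Let $X$ and $Y$ be independent samples of $n$ uniform points on $\mathbb S^d$, with geodesic distance $\rho$. Thresholding $\rho$ is the same as thresholding Euclidean distance or cosine similarity. Let $\Gamma(s)$ be the bipartite graph joining $x\in X$ to $y\in Y$ if $\rho(x,y)\le s$. Its expected degree $b(s)$ is $n$ times the probability of a cap of radius $s$.

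Sparse Sinkhorn alternately normalizes the rows and columns of a matrix $\boldsymbol K^{\rm sp}$ that is positive on the edges of $\Gamma(s)$ and zero elsewhere. With uniform marginals, two properties govern its behavior (Sinkhorn & Knopp, 1967).

**Definition 1.** The matrix has *support* if $\Gamma(s)$ has a perfect matching. It is *fully indecomposable* if every $S\subset X$ with $1\le|S|<n$ has more than $|S|$ neighbors.

The iterates converge to a transport plan if and only if the matrix has support. Full indecomposability implies that the limit is $\operatorname{diag}(\boldsymbol s)\boldsymbol K^{\rm sp}\operatorname{diag}(\boldsymbol t)$, with scalings that are unique up to a scalar.

Let $R_1$ and $R_2$ be the smallest radii with these two properties. Let $H_k$ be the smallest radius at which $\Gamma(s)$ has minimum degree at least $k$. Then $H_k\le R_k$. Moreover, $H_1$ is the Hausdorff distance between $X$ and $Y$, and

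$$R_1=W_\infty(X,Y)=\min_{\pi}\max_i\rho(x_i,y_{\pi(i)}).$$

## 3 Theoretical analysis

**Support.** Our main result identifies both thresholds. Throughout, "with high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly in $d\ge3$. Proofs are in Apps. B to F.

**Theorem 1.** *W.h.p. $R_1=H_1$ and $R_2=H_2$. For every $z\in\mathbb R$,*

$$\sup_{d\ge3}\Big|\,\mathbb P\big[\,b(W_\infty(X,Y))\le\ln n+z\,\big]-\exp(-2e^{-z})\Big|\longrightarrow0 .$$

Support can therefore be predicted by looking for an empty row or column. One nearest-neighbor query per point determines $W_\infty$ w.h.p., without solving a matching problem. For fixed $d$, with $\omega_d$ the volume of the Euclidean unit ball,

$$\Big(\frac n{\ln n}\Big)^{1/d}W_\infty(X,Y)\longrightarrow\Big(\frac{\operatorname{vol}(\mathbb S^d)}{\omega_d}\Big)^{1/d}\quad\text{in probability.}$$

**Approximation error.** In even mildly growing dimension, the roughly $n\ln n$ pairs needed for convergence already give a near-optimal cost.

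**Corollary 1.** *Suppose $d/\ln\ln n\to\infty$. With probability tending to one, every transport plan on $\Gamma(H_1)$ or $\Gamma(H_2)$ has $L^p$ cost at most $(1+o(1))W_p(X,Y)$, simultaneously for all $p\in[1,\infty]$.*

**Hashing.** The role of dimension two has a distribution-free counterpart. Take any $2n$ points and any $\ell$ partitions of them into non-empty buckets. Keep a pair if it shares a bucket. Let $X$ be a uniformly random half of the points and $Y$ the other half. This covers two i.i.d. samples from any common distribution, provided that the hashing ignores which sample a point belongs to.

For a family $\mathcal U$ of buckets, let $\operatorname{vol}(\mathcal U)$ count the points with a bucket in $\mathcal U$. Let $\operatorname{cut}(\mathcal U)$ count those that also have a bucket outside $\mathcal U$.

**Theorem 2.** *Let $\mathcal U$ range over non-empty families with $\operatorname{vol}(\mathcal U)\le\operatorname{vol}(\mathcal U^c)$. There is an absolute constant $C$ such that:*

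1. *If $\operatorname{cut}(\mathcal U)\ge C\ell\ln^{3/2}(\ell n)\sqrt{\operatorname{vol}(\mathcal U)}$ for all $\mathcal U$, the matrix has support with probability at least $1-1/n$.*
2. *For each $\mathcal U$, the probability of support is at most $C(\operatorname{cut}(\mathcal U)+1)/\sqrt{\operatorname{vol}(\mathcal U)}$.*

With one table every cut is zero. Further tables help by linking the buckets, and the linked structure must expand somewhat better than a planar grid.

## 4 Containers for matching obstructions

If support fails, Hall's theorem gives $S\subset X$ and $T\subset Y$ with $|S|+|T|>n$ and no edge between them. Discretizing these sets on a grid loses factors exponential in $d$. We instead enclose them in *containers*, which are regions described by a few sample points. The main task is to make the cost of this description small relative to the *interface* between $S$ and $T$, however large the sets are.

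We first approximate the sets at large scales. A spectral estimate shows that the Green function of the cap-averaging walk is bounded uniformly in $d\ge3$. This controls all large-scale imbalances and gives a small family of coarse approximations.

We then repair a coarse approximation with sample points, finding each new point by walking along a neighbor graph across the current container's boundary. Such a point costs only $O(\ln\ln n)$ in the union bound, in every dimension. This excludes large interfaces. A Brunn–Minkowski inequality and a direct computation exclude the small ones, except for single points of low degree.

## 5 Related work

**Sparse optimal transport.** Kernel truncation is used in multiscale solvers (Schmitzer, 2019), and nearest-neighbor candidate sets are used in exact solvers (Kamenetsky, 2026). Gasteiger et al. (2021) analyze kernel approximation errors for uniform data on a closed manifold and treat support as an assumption.

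**Random matching.** Leighton & Shor (1989) and Shor & Yukich (1991) found the order of the bottleneck distance in cubes. García Trillos & Slepčev (2015) extended the upper bounds to other domains and densities. Talagrand (1992) studied how the average matching cost depends on the dimension. Our Green function argument is a nonlocal version of the smoothing and Poisson equation method of Ambrosio et al. (2019).

**Hitting times.** In random graphs with independent edges, isolated vertices are the last obstacle to a perfect matching (Erdős & Rényi, 1964; Bollobás & Thomason, 1985). For one-sample geometric graphs in fixed dimension, minimum degree governs connectivity (Penrose, 1999) and Hamiltonicity (Balogh et al., 2011). Those problems have no imbalance between two samples that must be transported over long distances.

**Tools.** Containers go back to Kleitman & Winston (1982), and their use for linked sets in bipartite graphs to Sapozhenko (1987). Our eigenvalue count follows the spectral embedding method of Lyons & Oveis Gharan (2018). Theorem 2 is a short application of Räcke's (2008) decomposition.

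## 6 Conclusion

For uniform samples above dimension two, sparse Sinkhorn converges as soon as no point is isolated. An average of about $\ln n$ neighbors is necessary and sufficient under a distance cutoff, with no loss in the dimension. The corresponding exact thresholds for non-uniform data and for $k$-nearest-neighbor graphs are natural next questions.

## A Limitations

Theorem 1 is asymptotic and concerns uniform samples with a distance cutoff. It does not bound the time needed to find neighbors. Corollary 1 requires growing dimension and compares costs rather than plans. Theorem 2 allows arbitrary data, but leaves a gap of order $\ell\ln^{3/2}(\ell n)$ and does not cover samples from different distributions.

## B Geometric estimates

We give the sphere total mass $n$. All integrals and $L^2$ norms use this measure. For regions, $|A|$ is the mass of $A$; for sets of sample points it is the cardinality. Write $X(f)=\sum_{x\in X}f(x)$ and $X(A)=X(1_A)$. Constants $c,C>0$ never depend on $n$ or $d$, and $n$ is large.

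Fix $0<r\le\pi/2$. Let $B(x)$ be the cap of radius $r$ around $x$, and put $\beta=b(r)$. Define

$$Jf(x)=\frac1\beta\int_{B(x)}f,\qquad Q=J^2,\qquad \mathcal E(f)=\langle f,(I-Q)f\rangle,\qquad \operatorname{per}(A)=\mathcal E(1_A).$$

The operator $Q$ is Markov and positive semi-definite. Its kernel is $Q(x,y)=|B(x)\cap B(y)|/\beta^2\le1/\beta$. Also $\operatorname{per}(A)=\int J1_A\cdot J1_{A^c}$.

**Lemma A.**

1. *If $0<s\le\pi/2$ and $s\le R\le\pi$, then $b(R)\ge c(R/s)^3b(s)$.*
2. *Let $s=\rho(x,x')$. Then $|B(x')\setminus B(x)|$ is at least $\beta/2$ if $s\ge r$, and at least $\beta s/(4r)$ if $s\le r$.*
3. *For $a>0$, $\int_{B(x)}e^{-a\beta\rho(x,x')/r}\,dx'\le Ca^{-3}\beta^{-2}$.*

*Proof.* (1) We have $b(s)\propto\int_0^s\sin^{d-1}\theta\,d\theta$. For $R=\lambda s\le\pi/2$, substitute $\lambda\theta$ and use $\sin(\lambda\theta)/\sin\theta\ge\max(1,2\lambda/\pi)$ and $d-1\ge2$. For larger $R$ use $b(R)\ge b(\pi/2)$.

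(2) If $s\ge r$, the law of cosines shows that the half of $B(x')$ facing away from $x$ misses $B(x)$, up to a null set. If $s<r$, extend the geodesic to $\lceil r/s\rceil\le2r/s$ steps of length $s$ and use the triangle inequality for set differences.

(3) Apply the layer-cake formula and $b(s)\le C(s/r)^3\beta$ for $s\le r$. ∎

**Lemma B.** *Let $D_s(f)=n\,\mathbb E|f(x)-f(y)|^2$ for a uniform pair at distance $s$. Then $D_s(f)\le16\lceil2s/r\rceil^2\mathcal E(f)$.*

*Proof.* The average of $D_{s'}(f)$ over the length $s'$ of a $Q$-step is $2\mathcal E(f)$. Since $Q\le1/\beta$ and $b(r/4)\le\beta/4$, this length lies in $[r/4,\pi-r/4]$ with probability at least $1/2$. So some $s'$ in this interval has $D_{s'}(f)\le4\mathcal E(f)$.

Any two points within distance $r/2$ have a common point at distance $s'$ from both. Hence a pair at distance $s$ is joined by $2\lceil2s/r\rceil$ steps of length $s'$. Rotate this chain uniformly and apply Minkowski's inequality. ∎

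Let $(\varphi_i)$ be an orthonormal basis of the mean-zero functions with $Q\varphi_i=(1-\varepsilon_i)\varphi_i$.

**Lemma C.** *For $0<\varepsilon\le1/64$, $\frac1n\#\{i:\varepsilon_i\le\varepsilon\}\le C\varepsilon^{3/2}/\beta$. Consequently, for $m\ge1$ and $a=\min(|A|,|A^c|)$,*

$$\frac1n\sum_i\frac{(1-\varepsilon_i)^m}{\varepsilon_i}\le\frac C{\beta\sqrt m},\tag{1}$$

$$\operatorname{per}(A)\ge c\min\big(a,\ \beta^{2/3}a^{1/3}\big).\tag{2}$$

*Proof.* Put $\Phi(x)=(\varphi_i(x))_{\varepsilon_i\le\varepsilon}$. The span of these functions is rotation invariant. Hence $\|\Phi(x)\|^2$ equals the normalized count $v$, and $\|\Phi(x)-\Phi(y)\|$ depends only on $s=\rho(x,y)$. By Lemma B,

$$\|\Phi(x)-\Phi(y)\|^2\le16\lceil2s/r\rceil^2\varepsilon v.$$

Thus $\langle\Phi(x),\Phi(y)\rangle\ge v/2$ for $s\le R:=\frac r2\lfloor1/(4\sqrt\varepsilon)\rfloor$. If $R\ge\pi$, then $\int\Phi=0$ forces $v=0$. Otherwise

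$$v=\int\langle\Phi(x),\Phi(y)\rangle^2dy\ge b(R)v^2/4,$$

and Lemma A(1) gives the count.

For (1), sum over dyadic ranges of $\varepsilon_i\le1/64$. For the remaining terms use $\frac1n\sum_i(1-\varepsilon_i)\le Q(x,x)=1/\beta$.

For (2), assume $|A|=a$. The mean-zero part of $1_A$ has squared norm at least $a/2$. Its projection onto $\{\varepsilon_i\le\varepsilon\}$ has squared norm $\|\int_A\Phi\|^2\le a^2v$. This is at most $a/4$ for $\varepsilon=c\min(1,(\beta/a)^{2/3})$. Hence $\operatorname{per}(A)\ge\varepsilon a/4$. ∎

We will also use

$$\|1_A-Q^m1_A\|_2^2\le m\operatorname{per}(A),\tag{3}$$

which follows from $(1-\mu^m)^2\le m(1-\mu)$ on $[0,1]$.

**Lemma D.** *Suppose $\beta\ge\frac12\ln n$.*

1. *There is an absolute constant $m_0$ such that w.h.p. all regions $A$ satisfy $\big|X(Q^{m_0}1_A)-|A|\big|\le\operatorname{per}(A)/10+1$, and likewise for $Y$.*
2. *For each $\zeta>0$ there is $M\ge1$ with the following property. For every $t\ge1$ there is a family $\mathcal N_t$ of at most $n^2e^{\zeta t}$ regions such that every $A$ with $\operatorname{per}(A)\le t$ satisfies $|A\triangle Z|\le Mt$ for some $Z\in\mathcal N_t$.*

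*Proof.* Let $G_x=\sum_i(1-\varepsilon_i)^m\varepsilon_i^{-1}\varphi_i(x)\varphi_i$ and $h_{xy}=G_x-G_y$. Comparing coefficients gives

$$Q^m1_A-\frac{|A|}n=\int_A\int_{A^c}Q(x,y)\,h_{xy}\,dy\,dx.\tag{4}$$

The weights in (4) have total mass $\operatorname{per}(A)$ and vanish unless $\rho(x,y)\le2r$. For such pairs,

$$\int h_{xy}=0,\qquad\|h_{xy}\|_\infty\le\kappa/\beta,\qquad\|h_{xy}\|_2^2\le\kappa/\beta,\qquad\kappa:=C/\sqrt m.$$

The supremum bound follows from $|G_x(z)|\le G_x(x)$ and (1). The $L^2$ bound follows by applying Lemma B in each eigenspace and then using (1).

For any random linear functional $\xi$ considered below and any $\delta>0$, (4) yields

$$\big|\xi(Q^m1_A-|A|/n)\big|\le\delta\operatorname{per}(A)+\iint Q(x,y)\big(|\xi(h_{xy})|-\delta\big)_+\,dx\,dy.\tag{5}$$

The last term does not depend on $A$, and $\iint Q=n$.

(1) Take $\xi=X$ and $\delta=1/10$. Bernstein's inequality gives

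$$\mathbb P[|X(h_{xy})|>z]\le2\exp\Big(-\frac{\beta z^2}{2\kappa(1+z)}\Big).$$

For a large constant $m=m_0$, the last term of (5) has expectation at most $1/n$. Apply Markov's inequality.

(2) Take $\xi$ to be Gaussian white noise and $\delta=4\sqrt\kappa$. The last term of (5) again has expectation at most $1/n$. Sudakov's inequality states that $N$ functions with pairwise $L^2$ distances at least $u$ satisfy $\mathbb E\max\xi\ge cu\sqrt{\ln N}$ (Ledoux & Talagrand, 1991). So among the functions $Q^m1_A-|A|/n$ with $\operatorname{per}(A)\le t$, a $\sqrt t$-separated family has size at most $e^{C\kappa t+1}$.

Choose $m$ with $C\kappa\le\zeta$. For each value of $\lfloor|A|\rfloor$, take a maximal separated family, and let $\mathcal N_t$ consist of the underlying regions. By (3), each $A$ has a $Z\in\mathcal N_t$ with $\|1_A-1_Z\|_2\le2\sqrt{mt}+\sqrt t+1$. Squaring proves the claim. ∎

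**Lemma E.** *Suppose $\beta\sim\ln n$. For all $\delta,C_0>0$ there is $\gamma>0$ such that the following holds for large $n$ and all $d\ge3$. If $(1+\delta)\beta\le|U|\le C_0\beta$ and $J1_U\ge1-\beta^{-1/2}$ on $A$, then*

$$\sqrt{|U|}-\sqrt{|A|}\ge(1+\gamma)\sqrt\beta.$$

*Proof.* Note that $|A|\le(1+o(1))|U|$. If the claim fails, there is a sequence with $|U|/\beta\to u>1$, $|A|/\beta\to a$ and $\sqrt u-\sqrt a\le1$. In particular $a>0$. We may assume that $d$ is constant or tends to infinity.

The spherical rearrangement inequality (Baernstein & Taylor, 1976) states that $\int_AJ1_U$ does not decrease when $A,U$ are replaced by concentric caps $A^*,U^*$ of the same masses. So the average of $J1_{U^*}$ over $A^*$ tends to one.

If $d$ is constant, then $r\to0$. After rescaling by $1/r$, the caps converge to Euclidean balls, and their radii must satisfy $u^{1/d}\ge a^{1/d}+1$. Since $d/2>1$ and $a>0$, this gives $\sqrt u>\sqrt a+1$, a contradiction.

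Now let $d\to\infty$. Put $a'=\min(a/3,1/2)$, and let $h$ be the cosine of the radius of a cap of mass $a'\beta$. The probability of this cap tends to zero, so $h^2d\to\infty$. Let $o$ be the center of $A^*$. There is an $x\in A^*$ with $0\le\cos\rho(o,x)\le h$ and $J1_{U^*}(x)>3/4$.

With probability at least $1/4$, a uniform $z\in B(x)$ has $0\le\cos\rho(x,z)\le h$ and an obtuse angle $oxz$. Then $\cos\rho(o,z)\le h^2$. Some such $z$ lies in $U^*$, so $U^*$ contains the cap of cosine $h^2$.

A coordinate of a uniform point has density proportional to $(1-w^2)^{(d-2)/2}$. The map $w\mapsto1-(1+h)(1-w)$ stretches $[h,1]$ onto $[h^2,1]$ and multiplies $1-w^2$ by at least $1+h^2$. Thus $|U^*|/\beta\ge a'(1+h^2)^{(d-2)/2}\to\infty$, again a contradiction. ∎

## C Probabilistic estimates

**Lemma F.** *Uniformly in $d\ge3$, $\mathbb P[b(H_1)\le\ln n+z]\to\exp(-2e^{-z})$. W.h.p. $\ln n+\frac12\ln\ln n\le b(H_2)\le2\ln n$.*

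*Proof.* Take $\beta=\ln n+z$, and let $V$ be the mass of the set of points with no $Y$-neighbor. Then $\mathbb EV\to e^{-z}$ and

$$\mathbb EV^2\le n\int e^{-|B(x)\cup B(x')|}dx'.$$

Points $x'$ with $|B(x)\cap B(x')|\le1/\beta$ contribute at most $e^{-2z}+o(1)$. The other points have mass at most $\beta^3$, since the overlap integrates to $\beta^2$. By Lemma A they contribute at most

$$ne^{-\beta}\big(\beta^3e^{-\beta/2}+C\beta^{-2}\big)=o(1).$$

So $V\to e^{-z}$ in probability. Given $Y$, the probability that $X$ has no isolated point is $(1-V/n)^n$, which tends to $\exp(-e^{-z})$ in probability.

We can realize conditioning on this event by resampling the isolated points of $X$ within the covered region. This removes no edge. Both samples have $O_{\mathbb P}(1)$ isolated points, so w.h.p. no resampled point becomes adjacent to an isolated point of $Y$. The two events "no isolated point in $X$" and "no isolated point in $Y$" are therefore asymptotically independent. This proves the limit law.

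Next take $\beta=\ln n+\frac12\ln\ln n$, and let $V_1$ be the mass of the set of points with exactly one $Y$-neighbor. Then $\mathbb EV_1\sim n\beta e^{-\beta}\to\infty$. Two given points both lie in this set with probability at most

$$(1+o(1))\big(\beta^2+|B(x)\cap B(x')|\big)e^{-|B(x)\cup B(x')|}.$$

The same split gives $\mathbb EV_1^2\le(1+o(1))(\mathbb EV_1)^2$. Hence $V_1\to\infty$ in probability, and $X$ hits this set w.h.p. The upper bound on $H_2$ is a first moment bound. ∎

**Lemma G.** *Join two independent i.i.d. samples according to a fixed relation. Suppose the expected number of edges is $h$, and each point has expected degree at most $\Delta$ given its position, where $\Delta\ge1$. Then there is a matching of size at least $h/(20\Delta)$ with probability at least $1-e^{-ch/\Delta}$.*

*Proof.* Discard every edge that has an endpoint with more than $4\Delta$ other edges. By Markov's inequality, at least $h/2$ edges remain in expectation. They form a bipartite graph of degree at most $5\Delta$. By König's edge-coloring theorem, the matching number $\nu$ satisfies $\mathbb E\nu\ge h/(10\Delta)$.

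Deleting a point lowers $\nu$ by zero or one, and these decreases sum to at most $2\nu$. For such self-bounding functions, $\mathbb P[\nu\le\mathbb E\nu/2]\le e^{-c\mathbb E\nu}$ (McDiarmid & Reed, 2006). ∎

**Lemma H.** *If $\beta=b(r)\sim\ln^3n$, then $\Gamma(r)$ is connected w.h.p.*

*Proof.* Split each sample into $\lceil\log_22n\rceil+1$ nearly equal batches. W.h.p. every point has a neighbor in the first batch of the other sample. Expose the batches in order, and let $\mathcal C$ be a component of a currently disconnected graph with no isolated point.

Let $A_1$ be the union of the caps around the $Y$-points of $\mathcal C$, and $A_2$ the corresponding union for the other components. Both have mass at least $\beta$. Let $A$ consist of $A_1\setminus A_2$ and half of $A_1\cap A_2$. By (2), $\operatorname{per}(A)\ge c\beta$. Let $A'$ be the complement of the union of the caps around the $X$-points of $\mathcal C$.

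On the event above, a new edge in $(A\times A')\cup(A^c\times A'^c)$ connects $\mathcal C$ to another component. The adjacent pairs in this set have measure

$$\beta\Big(\int_{A'}J1_A+\int_{A'^c}J1_{A^c}\Big)\ge\beta\operatorname{per}(A)\ge c\beta^2.$$

For the next batches, Lemma G applies with $h/\Delta\ge c\ln^2n$. By a union bound, w.h.p. every component merges in every round. The number of components thus halves until it is one. ∎

**Lists.** A *list* is a finite set of points, each carrying one of a bounded number of marks. The mark includes the sample, $X$ or $Y$. We measure families of lists by $\sum_j\frac1{j!}\int dx_1\cdots dx_j$, summed over marks. For a family $\mathcal L$ and events $\mathcal B_L$, summing over sample indices gives

$$\mathbb P[\text{some }L\in\mathcal L\text{ occurs in the samples and }\mathcal B_L\text{ holds}]\le\operatorname{meas}(\mathcal L)\,\sup_{L\in\mathcal L}\mathbb P_L[\mathcal B_L].\tag{6}$$

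Under $\mathbb P_L$, the points of $L$ are planted and the remaining points are independent and uniform. Planted samples can be coupled with uniform ones so that they differ in $|L|$ points.

**Lemma I.** *Let $\mathcal R$ map lists to regions, monotonically under inclusion. Call $L$ grown if it can be ordered so that each point lies in $\mathcal R(\text{its predecessors})$. With $k_0$ marks and any $\lambda\ge1$, the grown lists with $|L|\le q$ and $|\mathcal R(L)|\le v$ have measure at most $\lambda^qe^{k_0v/\lambda}$.*

*Proof.* Take a Poisson process with intensity $1/\lambda$ per mark. It contains at most one grown list $L$ such that no further point lies in $\mathcal R(L)$. Indeed, if $L'$ is another, induction along the order of $L$ gives $L\subset L'$, and conversely. By the Mecke formula (Last & Penrose, 2017),

$$\int_{\rm grown}\lambda^{-|L|}e^{-k_0|\mathcal R(L)|/\lambda}\,dL\le1.\qquad∎$$

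The lemma includes constant maps $\mathcal R$, and it applies equally to lists of pairs.

## D Proof of Theorem 1

By Lemma F it suffices to show that $R_k=H_k$ w.h.p. for $k\in\{1,2\}$. Choose radii $r<r_+$ with

$$\beta=b(r)=\ln n+(k-\tfrac32)\ln\ln n,\qquad b(r_+)=\beta^3.$$

Lemma A gives $r_+\le C\beta r$. By Lemmas F and H, w.h.p. $r\le H_k\le r_+$ and $\Gamma(r_+)$ is connected.

### D.1 Connected obstructions

Assume these events and suppose $R_k>H_k$. Call a non-empty proper vertex set $V$ an *$X$-barrier* if it contains all $\Gamma(H_k)$-neighbors of $V\cap X$ and

$$|V\cap X|-|V\cap Y|\ge2-k.$$

Define $Y$-barriers symmetrically. An $X$-barrier exists by Hall's theorem or Definition 1. The complement of an $X$-barrier is a $Y$-barrier, and conversely. Moreover, some $\Gamma(r_+)$-component of any barrier is a barrier of the same kind.

Take a connected $X$-barrier $V_0$, and a component $V'$ of its complement that is a $Y$-barrier. The complement $V$ of $V'$ is an $X$-barrier. It is connected, since all other components of the complement of $V_0$ attach to $V_0$.

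Put $S=V\cap X$ and $T=V'\cap Y$. Since $\Gamma(H_k)$ has minimum degree at least $k$,

$$|S|,|T|\ge2,\qquad|S|+|T|\ge n+2-k,\qquad\rho(x,y)>r\quad(x\in S,\ y\in T).\tag{7}$$

An *obstruction* is a partition $(V,V')$ into two $\Gamma(r_+)$-connected sets satisfying (7). We show that w.h.p. none exists.

### D.2 Containers

For regions $A,A'$ define

$$e(A,A')=\int_AJ1_{A'},\qquad\tau(A,A')=e(A,A')+e(A^c,A'^c).$$

Directly from the definitions,

$$n-|A|-|A'|=e(A^c,A'^c)-e(A,A'),\qquad\operatorname{per}(A),\operatorname{per}(A')\le\tau(A,A').\tag{8}$$

Changing either argument on a set of mass $a$ changes $\tau$ by at most $a$.

Let $\eta=1/40$. A pair $(A,A')$ is *valid* for an obstruction if

$$S\subset A,\qquad T\subset A',\qquad J1_{A'}\le\eta\text{ on }A,\qquad J1_A\le\eta\text{ on }A'.$$

The pair of null sets $(S,T)$ is valid. The *interface* $t_*\le n$ of the obstruction is the infimum of $\tau$ over valid pairs.

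**Lemma J.** *Fix a constant $M\ge1$. Let $(E,E')$ be valid with $\tau(E,E')\le t$, where $t\ge\beta$, and let $|Z\triangle E'|\le Mt$. Then there is a region $\Omega\supset S$ with $|\Omega\triangle E|\le12Mt$ that is determined by $Z$ and a list of $O(t/\beta)$ points of $V$. The list belongs to a family that depends only on $Z$ and $t$ and has measure at most $n\exp(O(t\ln\beta/\beta))$.*

*Proof.* For a finite set $F$ put

$$Z_F=Z\setminus\bigcup_{x\in F}B(x),\qquad\Omega_F=\{J1_{Z_F}\le1/2\}.$$

Then $\Omega_F$ contains $F$ and increases with $F$. Starting from $F=\emptyset$, add points of $S\setminus\Omega_F$ until none remains, and let $\Omega$ be the final $\Omega_F$.

Each added point has $J1_{Z_F}>1/2$ and $J1_{E'}\le\eta$. It therefore removes mass at least $\beta/4$ from $Z_F\setminus E'$. Hence $|F|\le4Mt/\beta$ and $|Z_F\triangle E'|\le5Mt$ throughout. By the definition of $\Omega_F$,

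$$|\Omega_F\triangle E|\le2e(E^c,Z_F^c)+2e(E,Z_F)=2\tau(E,Z_F)\le12Mt.\tag{9}$$

It remains to choose the points economically. If $S\cap\Omega_\emptyset=\emptyset$, choose the first point arbitrarily and call it the *root*. At every other step, $S$ meets both $\Omega_F$ and its complement. Since $V$ is connected, it contains a path $x',y,x$ in $\Gamma(r_+)$ with $x'\in S\cap\Omega_F$ and $x\in S\setminus\Omega_F$. Add $x$ to $F$, and list the new points of the path as follows.

- If a point of the path is already listed, list the others by following its edges.
- Otherwise, if $x'\notin\Omega_\emptyset$, list $x'$, then $y$, then $x$.
- Otherwise, an edge of the path has exactly one endpoint in $\Omega_\emptyset$. List this edge as a *seed*, and then the third point.

Mark the points that belong to the final $F$. The list has $O(t/\beta)$ points and determines $\Omega$.

The optional root has measure $O(n)$. By (8) and (9), $\operatorname{per}(\Omega_\emptyset)\le\tau(\Omega_\emptyset,E')=O(t)$. By Lemma B, the pairs that can be seeds form a fixed set of measure at most

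$$\beta^3\sup_{s\le r_+}D_s(1_{\Omega_\emptyset})=O(\beta^5t).$$

Given the root and the seeds, the remaining points are grown for the monotone map

$$\mathcal R(L)=(\Omega_{F(L)}\setminus\Omega_\emptyset)\cup\{z:\rho(z,L)\le r_+\}.$$

Here the root and seeds are always included in $L$, and $F(L)$ is the set of its marked points. By (9), the final region has mass $O(\beta^2t)$. Apply Lemma I with $\lambda=\beta^6$, first to the seeds and then to the remaining points. ∎

The same lemma holds with the two sides exchanged.

### D.3 Large interfaces

We show that for a large absolute constant $t_0$, w.h.p. no obstruction has $t_*>t_0\beta$.

**A fixed pair.** Let $(A,A')$ satisfy the two degree conditions in the definition of validity, and write $\tau=\tau(A,A')$. Let $\nu$ be the matching number of $\Gamma(r)$ between $X\cap A$ and $Y\cap A'$. Call the pair *typical* if

$$X(1_A-Q^{m_0}1_A)\le\frac\tau{10},\qquad Y(1_{A'}-Q^{m_0}1_{A'})\le\frac\tau{10},\qquad\nu\ge2e(A,A')-\frac\tau{10}.$$

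There is an absolute $c_1>0$ such that a fixed pair is atypical with probability at most $3e^{-c_1\tau}$, even if up to $\tau/40$ points are planted. For the first two conditions, use (3), (8) and Bernstein's inequality with threshold $\tau/20$. The third is trivial if $e(A,A')\le\tau/20$. Otherwise use Lemma G with $h=\beta e(A,A')$ and $\Delta=\eta\beta$.

On the event of Lemma D(1), a typical pair with $\tau>4$ is not valid for any obstruction. Indeed, $S\cup T$ is an independent set, so (8) would give

$$\begin{aligned}|S|+|T|&\le X(A)+Y(A')-\nu\\&\le|A|+|A'|-2e(A,A')+\tau/2+2\\&=n-\tau/2+2<n,\end{aligned}$$

contradicting (7).

**A short description.** Take $M$ from Lemma D(2) with $\zeta=c_1/8$. Given an obstruction with $t_*>t_0\beta$, put $t=\lfloor t_*\rfloor+1$ and choose a valid $(E,E')$ with $\tau(E,E')\le t$. Approximate $E$ and $E'$ by members of $\mathcal N_t$ and apply Lemma J on both sides. This gives $\Omega\supset S$ and $\Omega'\supset T$ with $\tau(\Omega,\Omega')\le25Mt$.

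Start from $D'=\Omega'$. While some $x\in S$ has $J1_{D'}(x)>\eta$, remove $B(x)$ from $D'$. Obtain $D$ from $\Omega$ in the same way using points of $T$. By (7), $S\subset D$ and $T\subset D'$. Hence

$$A=D\cap\{J1_{D'}\le\eta\},\qquad A'=D'\cap\{J1_D\le\eta\}$$

form a valid pair. In particular, $\tau:=\tau(A,A')\ge t_*\ge t/2$.

Each removal takes away mass more than $\eta\beta$. By (8), the total removed mass is at most

$$|\Omega|+|\Omega'|-|A|-|A'|\le\tau(\Omega,\Omega')+\tau=O(\tau).$$

So only $O(\tau/\beta)$ points are used. They lie in $\Omega\cap\{J1_{\Omega'}>\eta\}$ or $\Omega'\cap\{J1_\Omega>\eta\}$. These regions are already determined, and each has mass at most $e(\Omega,\Omega')/\eta=O(\tau)$. Points that were listed before receive an extra mark. For the new ones, apply Lemma I with $\lambda=\beta$.

**Union bound.** Fix $t$, the value $j=\lceil\tau\rceil$, and the two members of $\mathcal N_t$. Then $(A,A')$ is determined by a list of $O(j/\beta)$ points from a family of measure $n^2e^{o(j)}$. There are at most $n+1$ values of $t$. Since $t\le2j$, there are at most $n^4e^{c_1j/2}$ choices from $\mathcal N_t$. By (6), the probability that some pair described in this way is atypical is at most

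$$Cn^7\sum_{j\ge t_0\beta}e^{-c_1j/2+o(j)}.$$

This tends to zero if $t_0$ is large enough.

### D.4 Small interfaces

Suppose $t_*\le t_0\beta$, and choose a valid $(E,E')$ with $\tau(E,E')\le2t_0\beta$. By (2) and (8), either $|E|$ and $|E'^c|$ are both $O(\beta)$, or the same holds with the sides exchanged. Assume the former.

Lemma J with $Z=\mathbb S^d$ gives a region $\Omega\supset S$ of mass $O(\beta)$. It is determined by $O(1)$ points from a family of measure $n\beta^{O(1)}$. Let $\delta_0<1$ be a small absolute constant, fixed in the second case below.

**Case 1: $\operatorname{diam}S>\delta_0r$.** Let $U$ be the union of the caps around two points of $S$ at distance more than $\delta_0r$. By Lemma A, $|U|\ge(1+\delta_0/4)\beta$.

Keep adding caps $B(x)$ with $x\in S$ and $|B(x)\setminus U|>\sqrt\beta$. If $\sqrt{|U|}\ge\sqrt{|\Omega|}+2\sqrt\beta$ at some point, stop and put $A=\Omega$. Otherwise continue until no such cap remains, and put $A=\{J1_U\ge1-\beta^{-1/2}\}$.

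In both cases $S\subset A$ and $|U|=O(\beta)$. By the stopping rule or Lemma E, there is an absolute $\gamma>0$ with

$$\sqrt{|U|}-\sqrt{|A|}\ge(1+\gamma)\sqrt\beta.$$

We added $O(\sqrt\beta)$ points, all in $\Omega$. By Lemma I, the complete lists have measure $ne^{o(\beta)}$.

Since $T\cap U=\emptyset$, (7) gives $X(A)\ge|S|\ge n-|T|\ge Y(U)$. Put $a=\max(|A|,1)$, $u=|U|$ and $z=\sqrt{u/a}$. With $q=O(\sqrt\beta)$ planted points, Markov's inequality for $z^{X(A)-Y(U)}$ bounds the probability of this event by

$$z^{2q}\exp\big(a(z-1)-u(1-1/z)\big)=z^{2q}e^{-(\sqrt u-\sqrt a)^2}\le e^{-(1+\gamma)\beta}.$$

By (6), this case has probability at most $ne^{-(1+\gamma)\beta+o(\beta)}\to0$.

**Case 2: $\operatorname{diam}S\le\delta_0r$.** Since $|S|\ge2$, there are distinct $x,x'\in S$ at maximal distance $s$. Put $w=s/(4r)$. Let $N_X$ count the other $X$-points within distance $s$ of $x$, and let $N_Y=Y(B(x)\cup B(x'))$. By (7),

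$$N_Y\le n-|T|\le|S|-2+k\le N_X+k.$$

Given $x,x'$, these counts are independent binomials. By Lemma A, $\mathbb EN_Y\ge(1+w)\beta$ and $\mathbb EN_X\le Cw^3\beta$. Put $\theta=\max(w/4,1/\beta)$. If $\delta_0$ is small enough, then

$$\begin{aligned}\mathbb P[N_Y\le N_X+k]&\le\theta^{-k}\exp\big(-(1+w)(1-\theta)\beta+Cw^3\beta/\theta\big)\\&\le\beta^k\exp(2-\beta-w\beta/4).\end{aligned}$$

Integrate over $x$ and $x'$ using Lemma A(3). This case has probability at most

$$Cne^{-\beta}\beta^{k-2}=O\big((\ln n)^{-1/2}\big).$$

Thus w.h.p. there is no obstruction, and $R_k=H_k$. ∎

## E Proof of Corollary 1

Choose $r_0,r_1$ with $b(r_0)=1/\ln n$ and $b(r_1)=2\ln n$. By Markov's inequality, w.h.p. all but $o(n)$ points of $X$ have no $Y$-point within distance $r_0$. Thus $W_p\ge W_1\ge(1-o(1))r_0$. By Lemma F, the plans in question use only pairs within distance $r_1$.

For fixed $\gamma>0$ and $0<(1+\gamma)\theta\le\pi/2$,

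$$\frac{\sin((1+\gamma)\theta)}{\sin\theta}\ge\frac1{\sin(\pi/(2+2\gamma))}>1.$$

So $r_1\ge(1+\gamma)r_0$ would imply $2\ln^2n=b(r_1)/b(r_0)\ge e^{c_\gamma d}$. This fails for large $n$, and hence $r_1/r_0\to1$. ∎

## F Proof of Theorem 2

(1) Form the incidence graph of points and buckets, with capacity $1/\ell$ on each edge. It has $N\le4\ell n$ vertices and is connected by assumption.

We use the following consequence of Räcke (2008). Every capacitated $N$-vertex graph has a family of $N^{O(1)}$ cuts such that a zero-sum demand can be routed within the capacities whenever its absolute value across each of these cuts is at most the cut's capacity divided by $C\ln N$. This family depends only on the graph.

Let $\sigma_z=1$ for $z\in X$ and $\sigma_z=-1$ for $z\in Y$. Give bucket $u$ the supply $\frac1\ell\sum_{z\in u}\sigma_z$, and give points supply zero. Consider a cut whose side of smaller volume has bucket family $\mathcal U$. Its capacity is at least $\operatorname{cut}(\mathcal U)/\ell$. Its net supply is $\sum_z\sigma_za_z$, where $a_z\in[0,1]$ and only $\operatorname{vol}(\mathcal U)$ coefficients are non-zero.

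Independent signs are balanced with probability at least $c/\sqrt n$. So Hoeffding's inequality bounds all these supplies by $C\sqrt{\operatorname{vol}(\mathcal U)\ln N}$, simultaneously over Räcke's family, with probability at least $1-1/n$. By the hypothesis, a feasible flow $f(u,z)$ from buckets to points then exists.

Put $w(z,u)=1/\ell-\sigma_zf(u,z)\ge0$ for $z\in u$. By flow conservation, each point distributes total weight one, and each bucket receives equal weight from $X$ and $Y$. Coupling these weights within each bucket gives a doubly stochastic matrix on the kept pairs. By Birkhoff's theorem, it contains a perfect matching.

(2) We may assume $\operatorname{cut}(\mathcal U)\le\operatorname{vol}(\mathcal U)/2$, since the bound is trivial otherwise. Let $I$ be the set of points all of whose buckets lie in $\mathcal U$. Then $\operatorname{vol}(\mathcal U)/2\le|I|\le n$.

A point of $I$ can only be matched within $I$ or to a point counted by the cut. Support therefore requires

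$$\big||I\cap X|-|I\cap Y|\big|\le\operatorname{cut}(\mathcal U).$$

This leaves at most $\operatorname{cut}(\mathcal U)+1$ values for the hypergeometric variable $|I\cap X|$. Each has probability $O(|I|^{-1/2})$. ∎
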